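# Attributed Random Walk Embeddings Reach the Detectability Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pooled and multi-scale attributed embeddings are described by a matrix of pointwise mutual information (PMI) between nodes and features. We determine when a low-rank factorization of the positive part of this matrix finds the communities of a sparse network. In the two-block stochastic block model with constant average degree, first-order random walks and a polylogarithmic number of dimensions succeed whenever the signal-to-noise ratio $s$ exceeds the Kesten–Stigum threshold $s=1$. The required window size has a sharp threshold at $2\log\log n/\log s$. Below it, even $n^{1-\delta}$ dimensions carry no signal. The results cover homophilous and heterophilous networks with sparse attributes, and include the DeepWalk and Walklets matrices. The main tool is a spectral bound for sums over paths whose weights depend on the surrounding graph.**

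***Index Terms*—Node embedding, community detection, sparse random graphs.**

## I. Introduction

Random walk embeddings represent a node by what a short walk from it is likely to encounter. Rozemberczki, Allen and Sarkar [1] record the attributes met along the walk, either pooled over a window (*AE*) or separately at each scale (*MUSAE*). They identify the PMI matrix that each method approximately factorizes, with *DeepWalk* [2] and *Walklets* [3] as special cases. This leaves open whether a low-rank factorization of that matrix retains the latent structure of the network.

The standard test of such a question is the stochastic block model with constant average degree $d$ and community strength $\theta$. Communities can be detected from the graph exactly when $s=d\theta^2>1$ [6]–[9]. In this sparse regime the leading eigenvectors of the adjacency and random walk matrices are attracted to rare local structures [11], [13]. One might expect random walk embeddings to share that weakness.

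We prove that they reach the threshold, and that the logarithm in the PMI is responsible. It makes all nonzero entries nearly equal, so the matrix resembles the indicator of a ball around each node. The resemblance alone does not give a proof. The remaining variation in the entries depends on the surrounding graph, and a perturbation bound for it is of order at least $d^r$ at window size $r$. The signal has size $|d\theta|^r\log n$, which is far smaller near the threshold.

Let $r_*=2\log\log n/\log s$. Our contributions are the following.

1) For $s>1$ and window size $\alpha r_*$ with $\alpha>1$, an embedding of polylogarithmic dimension predicts the communities linearly with $R^2\ge 1-1/s-o(1)$. The predictor can be found without labelled nodes.
2) For window size at most $\alpha r_*$ with $\alpha<1$, the factorization has $R^2\to0$ in every dimension up to $n^{1-\delta}$.
3) We bound all but polylogarithmically many singular values of a general class of weighted path matrices. The proof uses random edge deletion and a self-improving matrix inequality in place of the trace method.

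The results concern the explicit factorization by singular value decomposition, as used in [4], [5]. We make no claim about gradient descent on the Skip-gram loss.

Section II reviews earlier work and Section III defines the models. Section IV bounds the spectrum of the PMI matrix, and Section V derives the thresholds. Section VI concludes. The lemmas are proved in the Appendix.

## II. Related Work

Levy and Goldberg [4] connected Skip-gram to the PMI matrix and proposed factorizing its shifted positive part. *NetMF* [5] does this for the DeepWalk matrix, and *GraRep* [22] factorizes a similar matrix at each scale. The attributed matrices studied here are those of [1].

Recovery guarantees for DeepWalk and node2vec were proved by Zhang and Tang [14], by Barot, Bhamidi and Dhara [15], and by Davison, Morgan and Ward [16]. All require the average degree to grow with $n$. Kojaku et al. [17] argue that these embeddings reach the detectability limit, using simulations and an approximation by the normalized Laplacian for large degrees. Chanpuriya and Musco [18] observed empirically that the entrywise nonlinearity matters and can be replaced by thresholding. To our knowledge, no recovery guarantee for PMI embeddings was known at constant degree.

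The threshold $s=1$ was predicted in [6] and established in [7]–[9]. It is attained by spectral methods based on self-avoiding paths [8], non-backtracking walks [10], graph powers [11] and distance matrices [12]. The last two are closest to our work. These analyses need only a constant number of eigenvectors, but they use paths of length of order $\log n$, with weights that do not depend on the surrounding graph. Our path bound is a random-graph analogue of Haagerup's inequality [19], and Lemma 2 adapts the usual proof of that inequality on trees. The signal computation follows Kesten and Stigum [21].

## III. Attributed Embedding Models

### A. Network model

Fix $d>1$ and $0<|\theta|<1$. The node set $V$ has size $n$ and carries labels $\sigma\in\{\pm1\}^V$ with $|\sum_v\sigma_v|\le n^{2/3}$. Each edge $uv$ of $G$ is present independently with probability
$$p_{uv}=d(1+\theta\sigma_u\sigma_v)/n .$$
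Negative $\theta$ gives a heterophilous network.

The binary node-feature matrix $\mathbf F$ is fixed before the edges are drawn, and may depend on $\sigma$. Let $n_f$ be the number of nodes holding feature $f$. Define $a_f$ to be $(\mathbf F^\top\sigma)_f$ minus its average over all features with the same number of holders. We assume, for some constant $\Gamma$:

**(A)** All row and column sums of $\mathbf F$ are at most $\Gamma$, and $\|a\|^2\ge n/\Gamma$.

Thus features are sparse, and the label balance of a feature is not just a function of its popularity. Remarks 1 and 2 give examples.

### B. Pooled and multi-scale embeddings

As in [1], let $\mathbf A$ and $\mathbf D$ be the adjacency and degree matrices, $c$ the sum of the degrees, $\mathbf P=\mathbf D^{-1}\mathbf A$ and $\mathbf E=\mathrm{diag}(\underline 1^\top\mathbf D\mathbf F)$. Zero diagonal entries are inverted to zero. Fix the negative sampling parameter $b\ge1$, and take either
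$$\mathbf T=\mathbf P^r\quad\text{(scale $r$ of MUSAE)}\qquad\text{or}\qquad \mathbf T=\frac1r\sum_{i=1}^r\mathbf P^i\quad\text{(AE)}.$$
All results hold for both choices. With $\log^+x=\log\max(x,1)$ applied entrywise, the shifted positive PMI matrix is
$$\mathbf M=\log^+\!\Big(\frac cb\,\mathbf T\mathbf F\mathbf E^{-1}\Big).$$

The embedding $\mathbf Y_k\in\mathbb R^{n\times k}$ consists of $k$ leading orthonormal left singular vectors of $\mathbf M$. We measure it by linear regression of the labels on its columns:
$$R^2(\mathbf Y_k)=1-\frac1n\min_w\|\sigma-\mathbf Y_kw\|^2=\frac1n\|\mathbf Y_k^\top\sigma\|^2 .$$
The customary rescaling of columns does not change their span or the regression.

## IV. Analysis of the PMI Matrix

**Notation:** Throughout, $1\le r=O(\log\log n)$ and $n$ is large. "Whp" means with probability tending to one, and "polylog" means at most $(\log n)^{O(1)}$. Paths are oriented and self-avoiding, and may have length zero. The ball of radius $i$ around $v$ is $B(v,i)$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\mathrm{sv}_k$ for the $k$-th largest singular value.

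### A. Local structure

A node $u$ is *plain* if $B(u,r)$ induces a tree and contains at most one holder of each feature. Let $\mathcal I=\{1,\dots,r\}$ in the pooled case and $\mathcal I=\{1\le\ell\le r:\ell\equiv r \bmod 2\}$ in the multi-scale case. For plain $u$ and $v\ne u$, we have $\mathbf T_{uv}>0$ exactly when $\mathrm{dist}(u,v)\in\mathcal I$.

Given a bounded number of distinct root nodes, the *tree model* is defined as follows.

- An independent Poisson$(d)$ branching tree grows from each root.
- Roots keep their labels. A child copies its parent's label with probability $(1+\theta)/2$.
- Each non-root vertex is named after a uniform node of $V$ with its label, and inherits that node's features.
- Separately for each such vertex, the other holders of its features receive independent Poisson$(d)$ degrees.

**Lemma 1.**

*(a) There is $c_0>0$ such that, for every $v$ and $t>0$,*
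$$\Pr\big[\,|B(v,i)|>td^i\text{ for some }i\le r\,\big]\le3(r+1)e^{-c_0t}.$$
*The same holds in the tree model.*

*(b) Whp, $c=dn(1+O(n^{-1/3}))$, all degrees are $O(\log n)$, all balls of radius $r$ have polylog size, and all but polylog many nodes are plain. Moreover $\mathbf M_{uf}=\log n+O((\log\log n)^2)$ whenever $(\mathbf{TF})_{uf}>0$.*

*(c) The balls of radius $r+1$ around the roots, together with the degrees of the other holders, can be coupled to agree with the tree model with probability $1-O(n^{-1/4})$.*

*Proof.* See Appendix. □

### B. Path kernels

For the rest of Section IV assume $r\asymp\log\log n$. For a graph $G$ on $V$ define
$$\lambda(z;G)=\max\Big(r,\ \max_{i\le r}d^{-i}|B(z,i)|\Big),\qquad \Lambda_\kappa(u;G)=\max_{z\in B(u,\kappa r)}\lambda(z;G).$$
A node $z$ is *rough* if $\lambda(z;G)>r^3$ or $z$ lies on a cycle of length at most $r$. A node is *calm* if no rough node lies within distance $r^{3/2}$ of it. Let $\mathbf Q_G$ be the coordinate projection onto the calm nodes.

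Put $C_0=2/c_0$. A graph is *tame* if:

- any two nodes are joined by at most two paths of length at most $r$;
- $\lambda(z;G)\le C_0\log n$ for all $z$;
- at most $ne^{-r^2}$ nodes are rough.

Deleting edges preserves tameness, and calm nodes stay calm.

**Lemma 2.** *Whp $G$ is tame and, for every $1\le\ell\le r$, the matrix counting paths of length $\ell$ with at least one non-calm end has norm $O(rd^{\ell/2}\log n)$.*

*Proof.* See Appendix. □

To handle calm nodes we need a class of weights that is closed under products. For a real function $w$ of graphs on $V$, let $\|w\|_{G,m}$ be the infimum of $\sum_j\sup|w_j|$ over representations $w=\sum_jw_j$ that are valid on all subgraphs of $G$, with each $w_j$ depending on the presence of at most $m$ edges. This quantity is subadditive, is at least $|w(G)|$, and satisfies
$$\|ww'\|_{G,m+m'}\le\|w\|_{G,m}\|w'\|_{G,m'}.\tag{1}$$

Let $\mathcal G_q$ be the set of graphs obtained by adding at most $q$ edges to a tame graph. A *kernel of type $(q,\kappa,m)$* is a matrix-valued function
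$$\mathbf K(G)_{uv}=\sum_{\substack{\text{paths }\gamma\subseteq G\text{ from }u\text{ to }v\\ |\gamma|\le r}}d^{-|\gamma|/2}\,w_\gamma(G)$$
such that $\|w_\gamma\|_{G,\,r^\kappa m}\le\Lambda_\kappa(u;G)^\kappa$ whenever $\gamma\subseteq G\in\mathcal G_q$. The weights may depend on the names of the nodes.

Finally, let $\Phi_\tau(\mathbf K)=\sum_i(\mathrm{sv}_i(\mathbf K)-\tau)_+^2$. This is the squared Frobenius distance from $\mathbf K$ to the set of matrices of norm at most $\tau$. It is therefore convex, does not increase under multiplication by orthogonal projections, and satisfies
$$\Phi_{\tau+\tau'}(\mathbf K+\mathbf K')^{1/2}\le\Phi_\tau(\mathbf K)^{1/2}+\Phi_{\tau'}(\mathbf K')^{1/2}.\tag{2}$$

**Lemma 3.** *For all fixed integers $q\ge0$ and $\kappa\ge1$ there is $C$ with the following property. Let $1\le m\le d^r\log n$, let $\mathbf K$ have type $(q,\kappa,m)$, and let $G$ be any random graph with independent edges of probabilities at most $2d/n$. Then*
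$$\mathbb E\big[\mathbf 1_{G\text{ tame}}\ \Phi_\tau(\mathbf Q_G\mathbf K(G)\mathbf Q_G)\big]\le(\log n)^C,\qquad \tau=r^C\,m\,d^{\,r/2^{q+1}}\log n .$$

*Proof.* See Appendix. □

The proof deletes a few random edges and writes $\mathbf K$ as an average of sums of independent matrices. The variance of such a sum is again a kernel. Each use of this observation halves the exponent of $d^r$.

### C. Singular values

**Theorem 1.** *Let $r\asymp\log\log n$ and $\varepsilon>0$. There is $C$ such that whp*
$$\mathrm{sv}_k(\mathbf M)\le d^{r/2}(\log n)^{2+\varepsilon}\qquad\text{for all }k\ge(\log n)^C .$$

*Proof.* Let $\gamma$ be a path from $u$ to $v$ of length $\ell\in\mathcal I$. In the graph $G\cup\gamma$, consider the walks that reduce to $\gamma$ when backtracking steps are erased. Let $g_\gamma(G)$ be the logarithm of their total contribution to $\mathbf T_{uv}$. At least one such walk contributes. Hence $|g_\gamma|\le r^3$ on all subgraphs of any $G\in\mathcal G_q$ containing $\gamma$, since degrees there are $O(\log n)$.

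Lifting to the universal cover shows that these walks stay within distance $j=\lfloor(r-\ell)/2\rfloor$ of $\gamma$. So $g_\gamma$ depends only on edges with an endpoint within that distance. Each such edge ends a path of length at most $j+1$ from a node of $\gamma$. In $\mathcal G_q$ there are $O(rd^j\log n)$ of these paths (see the start of the proof of Lemma 3).

Let $\mathbf B_\ell$ count the paths of length $\ell$, and let $\mathbf L_\ell$ count them with weights $g_\gamma(G)$. For every fixed $q$, the matrix $d^{-\ell/2}\mathbf B_\ell$ has type $(q,1,1)$, and $d^{-\ell/2}\mathbf L_\ell$ has type $(q,3,d^j\log n)$. Choose $q$ with $d^{r/2^{q+1}}\le(\log n)^{\varepsilon/4}$.

At most $\Phi_\tau/\tau^2$ singular values of a matrix exceed $2\tau$. Apply Lemma 3 and Markov's inequality to the paths with two calm ends. Apply Lemma 2 and entrywise domination to the other paths. Whp, after subtracting matrices of polylog rank,
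$$\|\mathbf B_\ell\|\le d^{\ell/2}(\log n)^{1+\varepsilon/2},\qquad \|\mathbf L_\ell\|\le d^{\ell/2+j}(\log n)^{2+\varepsilon/2}\tag{3}$$
for all $\ell\in\mathcal I$. Note that $\ell/2+j\le r/2$.

Let $\mathbf Z$ be diagonal with $\mathbf Z_{ff}=\log(c/(b\mathbf E_{ff}))$, or zero if $\mathbf E_{ff}=0$. By Lemma 1(b), the truncation in $\log^+$ affects no entry with $(\mathbf{TF})_{uf}>0$. Therefore
$$\mathbf M=\sum_{\ell\in\mathcal I}(\mathbf B_\ell\mathbf F\mathbf Z+\mathbf L_\ell\mathbf F)+\mathbf M_0+\mathbf M_1 .$$
Here $\mathbf M_0$ collects the entries in which a plain node holds the feature itself, so $\|\mathbf M_0\|=O(\log n)$. The matrix $\mathbf M_1$ is supported on the non-plain rows and has polylog rank. Since $\|\mathbf F\|\le\Gamma$ and $\|\mathbf Z\|=O(\log n)$, the theorem follows from (3). □

## V. Recovery Thresholds

**Lemma 4.** *Let $s>1$.*

*(a) If $r\to\infty$, then whp the vector $\psi=\mathbf Ma$ satisfies*
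$$\|\psi\|\asymp\sqrt n\,|d\theta|^r\log n,\qquad \frac{\langle\sigma,\psi\rangle^2}{n\|\psi\|^2}=1-\frac1s+o(1).$$

*(b) For every $\varepsilon>0$, whp $\|\mathbf M^\top\sigma\|^2\le n|d\theta|^{2r}(\log n)^{2+\varepsilon}$.*

*Proof.* See Appendix. □

### A. Long windows

**Theorem 2.** *Assume (A), $s>1$, and $r/r_*\to\alpha\in(1,\infty)$. There is $C$ such that whp, for all $k\ge(\log n)^C$,*
$$R^2(\mathbf Y_k)\ge1-\frac1s-o(1).$$

*Proof.* We have $|d\theta|^r=d^{r/2}s^{r/2}=d^{r/2}(\log n)^{\alpha+o(1)}$. Apply Theorem 1 with $\varepsilon<\alpha-1$. Since $\|a\|=O(\sqrt n)$, Lemma 4(a) gives
$$\|\psi-\mathbf Y_k\mathbf Y_k^\top\psi\|\le\mathrm{sv}_{k+1}(\mathbf M)\,\|a\|=o(\|\psi\|).$$
So the projection of $\psi$ onto the span of $\mathbf Y_k$ has squared cosine $1-1/s+o(1)$ with $\sigma$. □

A few held-out edges locate the right direction without any labels.

```
Data: graph G, features F, window r, dimension k.
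Result: a unit vector of community scores.
1  Hold out each edge with probability n^(-1/2); call their adjacency matrix H.
2  Compute c and Y = Y_k from the remaining graph.
3  Form W = Y^T (n^(3/2) H / c - 11^T / n) Y.
4  Let w be a unit eigenvector of W with largest absolute eigenvalue.
5  Output Yw.
```
Algorithm 1: Recovery without labelled nodes

**Corollary 1.** *Under the conditions of Theorem 2, with $(\log n)^C\le k\le n^{1/5}$, the output of Algorithm 1 whp has squared cosine at least $1-1/s-o(1)$ with $\sigma$.*

*Proof.* Our proofs use the edge probabilities only up to a factor $1+O(n^{-1/3})$, so Theorem 2 applies to the remaining graph. Condition on that graph.

The entries of $\mathbf H$ above the diagonal are then independent. They vanish on the $O(n)$ remaining edges, and elsewhere have mean $n^{-1/2}p_{uv}(1+O(1/n))$. Hence $(\sqrt n/d)\,\mathbb E\mathbf H$ is within $O(n^{-1/2})$ of $(\underline1\,\underline1^\top+\theta\sigma\sigma^\top)/n$ in Frobenius norm. Writing $y_u$ for the rows of $\mathbf Y$,
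$$n\,\mathbb E\|\mathbf Y^\top(\mathbf H-\mathbb E\mathbf H)\mathbf Y\|_F^2=O(n^{-1/2})\sum_{u,v}\|y_u\|^2\|y_v\|^2=O(k^2/\sqrt n)\to0 .$$
So $\mathbf W$ is within $o(1)$ of $\theta(\mathbf Y^\top\sigma)(\mathbf Y^\top\sigma)^\top/n$. This rank-one matrix has norm $|\theta|R^2(\mathbf Y)$, which is bounded away from zero. Thus $w$ is asymptotically parallel to $\mathbf Y^\top\sigma$. □

### B. Short windows

**Theorem 3.** *Assume (A) and $s>1$. Fix $\alpha<1$ and $\delta>0$. If $1\le r\le\alpha r_*$ and $k\le n^{1-\delta}$, then $R^2(\mathbf Y_k)\to0$ in probability.*

*Proof.* Fix a small $\varepsilon>0$, and put $h=\lceil(\log n)^{1-\varepsilon}\rceil$ and $i=\lfloor r/2\rfloor$. For a node $z$, let $U_z$ be the set of nodes at distance $i$ from $z$. Let $C_z$ be the set of features held at distance $r-i$ from $z$. A walk of length $r$ through $z$ joins each node of $U_z$ to a holder of each feature in $C_z$. By Lemma 1(b), all entries of $\mathbf M$ on $U_z\times C_z$ are at least $\frac12\log n$.

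Suppose first that $r\ge2$. For a small constant $c_1>0$, call $z$ a *hub* if $|U_z||C_z|\ge c_1h^2d^r$.

In the tree model the root has exactly $h$ children with probability $n^{-o(1)}$. Given this, generation $j\ge1$ has mean size $hd^{j-1}$ and variance $O(hd^{2j})$. By (A), at least $n/\Gamma^4$ nodes hold a feature. Since $|\theta|<1$, each child holds one with probability bounded below, whatever its parent's label. Each feature has at most $\Gamma$ holders. Chebyshev's inequality and Lemma 1(c) now show that each node is a hub with probability $n^{-o(1)}$.

Lemma 1(c) with two roots bounds the variance of the number of hubs by $O(n^{7/4})$. So whp there are $n^{1-o(1)}$ hubs.

Say that hubs $z,z'$ conflict if $\mathbf M$ has a nonzero entry in $U_z\times C_{z'}$ or $U_{z'}\times C_z$. This includes the case where their row sets or column sets overlap. By Lemma 1(b), each hub has polylog many conflicts. A greedy choice therefore gives a block diagonal submatrix with $n^{1-o(1)}\ge k$ blocks, and
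$$\mathrm{sv}_k(\mathbf M)^2\ge\tfrac14c_1h^2d^r\log^2n .$$
By Lemma 4(b),
$$R^2(\mathbf Y_k)\le\frac{\|\mathbf M^\top\sigma\|^2}{n\,\mathrm{sv}_k(\mathbf M)^2}=O\big(s^r(\log n)^{3\varepsilon-2}\big)=O\big((\log n)^{2\alpha+3\varepsilon-2}\big),$$
which tends to zero for small $\varepsilon$.

For $r=1$, define hubs by $|C_z|\ge c_1h$. The same argument gives $R^2=O((\log n)^{2\varepsilon-1})$. □

### C. Below the detectability threshold

The condition on $s$ cannot be relaxed below one in general. The following is a short variant of the second moment argument in [7].

**Proposition 1.** *Let $s<1$, let the labels be independent and uniform, and let $\mathbf F$ be independent of $(\sigma,G)$. Every $k$-dimensional embedding computed from $(G,\mathbf F)$ has $\mathbb ER^2=O(\sqrt{k/n})$.*

*Proof.* Fix $\mathbf F$. Let $\mathbb E_0$ denote expectation under $G(n,d/n)$, and let $\mathcal L_\sigma$ be the likelihood ratio of the block model with labels $\sigma$. With $\nu=s/(n-d)$,
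$$\mathbb E_0\mathcal L_\sigma \mathcal L_{\sigma'}=\prod_{u<v}(1+\nu\sigma_u\sigma_v\sigma'_u\sigma'_v)\le e^{\nu\langle\sigma,\sigma'\rangle^2/2}.$$
Let $\mathbf\Pi$ project onto the span of the embedding, so that $\|\mathbf\Pi\|_F^2\le k$. By Cauchy–Schwarz,
$$n\,\mathbb ER^2=\mathbb E_0\big\langle\mathbf\Pi,\mathbb E_\sigma[\mathcal L_\sigma\sigma\sigma^\top]\big\rangle\le\sqrt k\,\Big(\mathbb E_{\sigma,\sigma'}\langle\sigma,\sigma'\rangle^2e^{\nu\langle\sigma,\sigma'\rangle^2/2}\Big)^{1/2}.$$
Since $n\nu\to s<1$, Hoeffding's inequality shows that the last expectation is $O(n)$. □

**Remark 1.** *The DeepWalk and Walklets matrices are covered.* They correspond to $\mathbf F=\mathbf I$ [1], which satisfies (A) with $\Gamma=2$. The pooled factorization is then NetMF.

**Remark 2.** *The features need not be informative.* Fix $\mathbf F$ with bounded row and column sums and $\Omega(n)$ ones, and draw the labels independently. Then $\|\mathbf F^\top\sigma\|^2$ has mean $\Omega(n)$ and variance $O(n)$. Passing to $a$ removes a projection of bounded rank, whose expected squared norm is $O(1)$. So (A) holds whp, and the threshold for these features is exactly $s=1$.

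**Remark 3.** *MUSAE needs no upper limit on the window.* It concatenates the scales $1,\dots,t$, and adding columns cannot reduce $R^2$. With $k$ as in Theorem 2 at each scale, every $t\ge\alpha r_*$ with $\alpha>1$ succeeds. Theorem 3 applies to each scale separately.

### D. Complexity analysis

By Lemma 1(b), $\mathbf M$ whp has $n\cdot\mathrm{polylog}(n)$ nonzero entries. Each row is obtained by $r$ steps of propagation within one ball. Forming $\mathbf M$, or multiplying it by a vector, takes $n\cdot\mathrm{polylog}(n)$ arithmetic operations.

## VI. Discussion and Conclusion

The PMI matrices of first-order random walks recover communities throughout the regime $s>1$, at constant average degree. Pooled and multi-scale matrices share the sharp window threshold $s^r=(\log n)^{2+o(1)}$. At that window the community signal $|d\theta|^r\log n$ overtakes the singular values of size $d^{r/2}(\log n)^{2+o(1)}$ created by rare hubs.

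We have not determined the smallest sufficient dimension, and our exponent $C$ depends on the model parameters. The critical case $\alpha=1$, features held by many nodes, and embeddings trained on the Skip-gram loss itself also remain open.

## Appendix

### Proof of Lemma 1

(a) Let $N_i$ be the number of nodes at distance $i$ from $v$, and put $\bar d=d(1+n^{-1/3})$. Given the exploration to depth $i$, the variable $N_{i+1}$ is a sum of independent indicators with total mean at most $\bar dN_i$. Hence
$$\mathbb E[e^{tN_{i+1}}\mid\text{past}]\le e^{\bar d(e^t-1)N_i},$$
and the same bound holds for Poisson offspring.

Iterate $t_{j+1}=\bar d(e^{t_j}-1)$ from $t_0=\beta\bar d^{-i}$, where $\beta\le1/2$ and $e^{2\beta/(d-1)}\le2$. Using $e^t-1\le t(1+t)$ on $[0,1]$, induction gives $t_j\le2\beta\bar d^{\,j-i}$ for $j\le i$. Thus $\mathbb E\exp(\beta N_i/\bar d^{\,i})\le e$. Markov's inequality, a union bound over $i$, and $\sum_{j\le i}\bar d^{\,j}=O(d^i)$ give the claim.

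(b) The estimate for $c$ is Chebyshev's inequality. The bounds on degrees and balls follow from (a).

The expected number of cycles of length at most $2r+1$ is at most $\sum_{i\le2r+1}(2d)^i$, which is polylog. At most $\Gamma^2n$ pairs of distinct nodes share a feature, and each pair is within distance $2r$ with probability at most $n^{-1}\sum_{i\le2r}(2d)^i$. Every non-plain node is within distance $r$ of such a cycle or such a close pair. So whp there are polylog many.

A positive entry of $\mathbf{TF}$ lies between $r^{-1}(O(\log n))^{-r}$ and $1$. The corresponding $\mathbf E_{ff}$ lies between $1$ and $O(\log n)$. This gives the estimate for $\mathbf M_{uf}$.

(c) Reveal the neighbours of one node at a time, first within the balls and then for the other holders. By (a), polylog many nodes are met, except with probability $O(1/n)$. At each step, Poisson approximation and the balance of $\sigma$ couple the new neighbours to the tree model with error $O(n^{-1/3})$. A new node equals an earlier node, closes a cycle, or has a holder of one of its features among the earlier nodes and their fellow holders, with probability $\mathrm{polylog}/n$. Summing over the steps gives $O(n^{-1/4})$. □

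### Proof of Lemma 2

For $j\ge w$, the probability that some $w$ nodes span at least $j$ edges is at most
$$\binom nw\binom{\binom w2}{j}\Big(\frac{2d}n\Big)^j\le(e^2d)^w\Big(\frac{edw}n\Big)^{j-w}.\tag{4}$$
Three paths of length at most $r$ with the same ends give $w\le3r$ nodes spanning at least $w+1$ edges. By (4), this has probability $o(1)$. The other two conditions of tameness follow from Lemma 1(a) with $t=C_0\log n$ and $t=r^3$, the cycle count above, and Markov's inequality.

Now take $j=\lceil(1+\frac1{2r})w\rceil$ and $w\le ne^{-r^2/2}$. The bound (4) is $(O(e^{-r/4}))^w$, which sums to $o(1)$. So whp every set of $w\le ne^{-r^2/2}$ nodes spans at most $(1+\frac1{2r})w$ edges.

Let $U$ be the set of nodes within distance $r$ of a non-calm node. It contains all paths to be counted. In a tame graph, balls of radius $r^{3/2}+r$ have size $e^{O(r^{3/2})}$, so $|U|\le ne^{-r^2/2}$.

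By the fractional form of Hall's theorem, the edges of $G[U]$ can be divided between their endpoints with load at most $1+\frac1{2r}$ at each node. Dividing by $1+\frac1{2r}$ gives a fractional bipartite matching of edges to nodes, which is an average of matchings. Choose a matching according to this average, and orient each matched edge away from its node. Every node then has at most one out-neighbour $\varphi(u)$. Each edge is kept with probability at least $1-\frac1{2r}$, so each path of length $\ell\le r$ is kept with probability at least $1/2$.

No node of a kept path has two outgoing edges. A kept path from $u$ to $v$ therefore satisfies $\varphi^i(u)=\varphi^{\ell-i}(v)$ for some $0\le i\le\ell$, and it is determined by $u,v,i$. The matrix $\mathbf 1[\varphi^i(u)=\varphi^{\ell-i}(v)]$ is a direct sum of all-ones blocks, one for each meeting node $z$. Such a block has norm at most
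$$\sqrt{|B(z,i)|\,|B(z,\ell-i)|}\le C_0d^{\ell/2}\log n .$$
The path matrix is entrywise at most twice the expected sum of these $\ell+1$ matrices. □

### Proof of Lemma 3

**Preliminaries.** Adding an edge $e=xy$ enlarges a ball around $z$ by at most the balls of the same radius around $x$ and $y$. Hence
$$\lambda(z;G+e)\le\lambda(z;G)+\lambda(x;G)+\lambda(y;G).\tag{5}$$

Let $G\in\mathcal G_q$. By (5), $\lambda=O(\log n)$ everywhere. Splitting paths at the added edges shows that any two nodes are joined by $O(1)$ paths of length at most $r$. Thus, for $i\le r$, there are $O(\lambda(z;G)d^i)$ paths of length at most $i$ from $z$.

If $\Lambda_\kappa(y;G)>r^3$, then $y$ is within distance $(\kappa+1)r$ of an added edge or of a rough node of the tame graph. There are at most $ne^{-r^2}\cdot\mathrm{polylog}$ such nodes. Since $e^{-r^2}$ is smaller than every fixed negative power of $\log n$, for fixed $\kappa$ and $p$ we get
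$$\frac1n\sum_y\Lambda_\kappa(y;G)^p\le2r^{3p}.\tag{6}$$

We use induction on $q$, for all $\kappa$ at once. For $q=0$ and tame $G$, the absolute row and column sums of $\mathbf Q_G\mathbf K\mathbf Q_G$ are at most $r^{O(1)}d^{r/2}$. So $\Phi_\tau=0$ when $C$ is large.

Assume the statement for $q$, and let $\mathbf K$ have type $(q+1,\kappa,m)$. On calm nodes, paths of length zero contribute a diagonal matrix of norm $r^{O(1)}$.

Write each path of length $\ell\ge1$ as $\gamma=\gamma_1e\gamma_2$. Here $\gamma_1$ runs from $u$ to $x$, the *middle edge* is $e=xy$, and $\gamma_2$ runs from $y$ to $v$. The two parts have lengths $i=\lfloor(\ell-1)/2\rfloor$ and $i'=\ell-1-i$, both at most $r/2$.

Fix an order on $V$, and group the paths by $\ell$ and by whether $x<y$. By (2), it suffices to treat one of these $2r$ groups. Within a group, each middle edge is crossed in only one direction.

**Step 1: an average of independent sums.** Put $m_1=r^\kappa m+r$ and $\eta=1/(2m_1)$. Obtain $G^\circ$ from $G$ by deleting each edge independently with probability $\eta$, and let $(\mathcal Nw)(G)=\mathbb E[w(G^\circ)\mid G]$.

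The operator $\mathcal N$ multiplies a monomial in $j$ distinct edge indicators by $(1-\eta)^j$, so it is invertible. In each coordinate its inverse acts by
$$\big(w(0),w(1)\big)\mapsto\Big(w(0),\ \frac{w(1)-\eta w(0)}{1-\eta}\Big).$$
This map fixes constants and increases the supremum norm by a factor of at most $e^{3\eta}$. Also, $(\mathcal N^{-1}w)(H)$ uses only values of $w$ on subgraphs of $H$. Hence $\|\mathcal N^{-1}w\|_{H,m_1}\le5\|w\|_{H,m_1}$.

For each possible path $\gamma$ in the group, define
$$f_\gamma=\mathcal N^{-1}\big[H\mapsto\mathbf 1[\gamma-e\subseteq H]\,w_\gamma(H+e)\big].$$
This function does not depend on the presence of $e$, and it vanishes unless $\gamma-e\subseteq H$. If $\gamma-e\subseteq H\in\mathcal G_q$, then $H+e\in\mathcal G_{q+1}$. The kernel condition and (5) give
$$\|f_\gamma\|_{H,m_1}\le5\big(3\Lambda_{\kappa+1}(x;H)\Lambda_{\kappa+1}(y;H)\big)^\kappa .\tag{7}$$

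Let $\mathbf X_e(H)_{uv}=d^{-\ell/2}\sum_\gamma f_\gamma(H)$, where the sum is over paths in the group from $u$ to $v$ with middle edge $e$. Given $G$, the deletion of $e$ is independent of $f_\gamma(G^\circ)$. Therefore
$$\mathbf K(G)=\mathbb E[\mathbf S\mid G],\qquad \mathbf S=\frac1\eta\sum_{e\in G\setminus G^\circ}\mathbf X_e(G^\circ).$$
Write $\mathbf Q=\mathbf Q_{G^\circ}$. Tameness passes to $G^\circ$, and $\mathbf Q_G\mathbf Q=\mathbf Q_G$. By convexity,
$$\mathbb E\big[\mathbf 1_{G\text{ tame}}\Phi_\tau(\mathbf Q_G\mathbf K\mathbf Q_G)\big]\le\mathbb E\big[\mathbf 1_{G^\circ\text{ tame}}\Phi_\tau(\mathbf{QSQ})\big].\tag{8}$$

**Step 2: the variance is a kernel.** Summing over all pairs $e$, let
$$\mathbf V(H)=\frac1n\sum_e\mathbf X_e(H)\mathbf X_e(H)^\top,\qquad \mathbf V'(H)=\frac1n\sum_e\mathbf X_e(H)^\top\mathbf X_e(H).$$
The entry $\mathbf V_{uu'}$ is the sum of $n^{-1}d^{-\ell}f_\gamma f_{\gamma'}$ over paths $\gamma=\gamma_1e\gamma_2$ from $u$ and $\gamma'=\gamma_1'e\gamma_2'$ from $u'$ with the same middle edge and the same last node.

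If $\gamma_1\cup\gamma_1'$ contains a cycle, that cycle has length at most $r$. The term then vanishes whenever $u$ is calm in $H$.

Otherwise $\gamma_1$ and $\gamma_1'$ first meet at a node $z$, after the same number $h\le i$ of steps, and coincide from $z$ to $x$. Their initial parts form a path $\omega$ from $u$ to $u'$ of length $2h\le r$. Define
$$w'_\omega=\frac{d^{\,h-\ell}}n\sum_{(\gamma,\gamma')\text{ giving }\omega}f_\gamma f_{\gamma'} .$$
This function vanishes unless $\omega$ is present. The path sum with weights $w'_\omega$ thus agrees with $\mathbf V$ on calm rows and columns.

Fix $\omega\subseteq H\in\mathcal G_q$. On subgraphs of $H$, only pairs with $\gamma-e$ and $\gamma'-e$ contained in $H$ contribute. We count them as follows:

- the common part from $z$ to $x$ has $O(\lambda(z;H)d^{i-h})$ choices;
- for each $y$, the path $\gamma_2$ has $O(\lambda(y;H)d^{i'})$ choices;
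- the path $\gamma_2'$ then has $O(1)$ choices.

The powers of $d$ combine to $d^{h-\ell}d^{i-h}d^{i'}=d^{-1}$. By (1) and (7),
$$\|w'_\omega\|_{H,2m_1}\le O(1)\,\Lambda_{\kappa+2}(u;H)^{2\kappa+1}\cdot\frac1n\sum_y\Lambda_{\kappa+1}(y;H)^{2\kappa+1}.$$
By (6) and the bound $\Lambda\ge r$, these weights define a kernel of type $(q,\kappa',m)$ for a constant $\kappa'$. The bound (7) is symmetric in $x$ and $y$, so reversing the paths gives the same conclusion for $\mathbf V'$.

The graph $G^\circ$ has independent edges of probabilities at most $2d/n$. Evaluating $\mathbf V$ and $\mathbf V'$ at $G^\circ$, the induction hypothesis gives
$$\mathbb E\Big[\mathbf 1_{G^\circ\text{ tame}}\big(\Phi_{\tau'}(\mathbf{QVQ})+\Phi_{\tau'}(\mathbf{QV'Q})\big)\Big]\le\mathrm{polylog},\tag{9}$$
where $\tau'=r^{O(1)}m\,d^{\,r/2^{q+1}}\log n\ge1$.

**Step 3: concentration.** Condition on a tame $G^\circ$. The indicators $\chi_e$ of $e\in G\setminus G^\circ$ are independent, with means $\pi_e\le4d\eta/n$.

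Put $\widehat{\mathbf X}_e=\mathbf Q\mathbf X_e\mathbf Q$. If this matrix is nonzero, then $x$ and $y$ are within distance $r$ of calm nodes. It then has at most $r^3d^i$ nonzero rows and $r^3d^{i'}$ nonzero columns. By (7), its entries have size at most $r^{O(1)}d^{-\ell/2}$. Thus $\|\widehat{\mathbf X}_e\|_F\le r^{O(1)}$.

Each fixed entry is nonzero for polylog many $e$. The conditional mean of $\mathbf{QSQ}$ therefore has entries of size $\mathrm{polylog}/n$, and polylog Frobenius norm.

The centred part is $\mathbf S_0=\sum_e\mathbf R_e$, where $\mathbf R_e=\eta^{-1}(\chi_e-\pi_e)\widehat{\mathbf X}_e$. In the positive semidefinite order,
$$\sum_e\mathbb E\,\mathbf R_e\mathbf R_e^\top\preceq\frac{4d}\eta\mathbf{QVQ},\qquad\sum_e\mathbb E\,\mathbf R_e^\top\mathbf R_e\preceq\frac{4d}\eta\mathbf{QV'Q}.$$

Let $\mathbf\Pi$ and $\mathbf\Pi'$ be the spectral projections of $\mathbf{QVQ}$ and $\mathbf{QV'Q}$ onto eigenvalues above $2\tau'$. Every such eigenvalue $t$ satisfies $t\le2(t-\tau')^2$. Hence
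$$\mathbb E\|\mathbf\Pi\mathbf S_0\|_F^2+\mathbb E\|\mathbf S_0\mathbf\Pi'\|_F^2\le\frac{8d}\eta\big(\Phi_{\tau'}(\mathbf{QVQ})+\Phi_{\tau'}(\mathbf{QV'Q})\big).\tag{10}$$

It remains to bound $\mathbf S_1=(\mathbf I-\mathbf\Pi)\mathbf S_0(\mathbf I-\mathbf\Pi')$. We use the matrix Bernstein inequality [20, Theorem 1.6]. It states that if independent centred $n\times n$ matrices $\mathbf U_e$ satisfy $\|\mathbf U_e\|\le\rho$, and both $\|\sum\mathbb E\mathbf U_e\mathbf U_e^\top\|$ and $\|\sum\mathbb E\mathbf U_e^\top\mathbf U_e\|$ are at most $\nu$, then
$$\Pr\Big[\big\|\textstyle\sum_e\mathbf U_e\big\|\ge t\Big]\le2n\exp\Big(-\frac{t^2/2}{\nu+\rho t/3}\Big).$$
For $\mathbf S_1$ we may take $\rho=r^{O(1)}m$ and $\nu=8d\tau'/\eta=r^{O(1)}m\tau'$. With probability at least $1-n^{-10}$,
$$\|\mathbf S_1\|\le r^{O(1)}\big(\sqrt{m\tau'\log n}+m\log n\big)\le r^{O(1)}m\,d^{\,r/2^{q+2}}\log n=:\tau .$$
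We always have $\|\mathbf S_1\|_F\le n^3$, so $\mathbb E\Phi_\tau(\mathbf S_1)\le1$.

Finally, $\mathbf{QSQ}$ is the sum of its conditional mean, $\mathbf\Pi\mathbf S_0$, $(\mathbf I-\mathbf\Pi)\mathbf S_0\mathbf\Pi'$ and $\mathbf S_1$. Since $1/\eta$ is polylog, (2), (9) and (10) show that the right side of (8) is polylog. This completes the induction. □

### Proof of Lemma 4

In the tree model, $\mathbb E[\sigma_v\sigma_{v'}\mid\text{unlabelled tree}]=\theta^{\mathrm{dist}(v,v')}$. Write $|v|$ for depth. Grouping pairs by the depth $h$ of their last common ancestor, and using the Poisson factorial moments, gives
$$\mathbb E\sum_{|v|=\ell,\ |v'|=\ell'}\theta^{\mathrm{dist}(v,v')}=(d\theta)^{\ell+\ell'}\sum_{h=0}^{\min(\ell,\ell')}s^{-h}.\tag{11}$$
The same identity holds with $|\theta|$ in place of $\theta$. Since $|d\theta|\ge s>1$, its sum over $\ell,\ell'\le r$ is then $O(|d\theta|^{2r})$.

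Below, $\log\mathbf T_{uv}$ and $\log\mathbf E_{ff}$ are truncated at $\pm(\log\log n)^3$. This has no effect on the event of Lemma 1(b).

(a) On that event, every plain $u$ satisfies $\psi_u=\hat\psi_u+O(\log n)$, where
$$\hat\psi_u=\sum_{v:\ \mathrm{dist}(u,v)\in\mathcal I}\xi_v,\qquad \xi_v=\sum_{f}\mathbf F_{vf}\,a_f\Big(\log\frac{dn}b+\log\mathbf T_{uv}-\log\mathbf E_{ff}\Big).$$
The error term accounts for the features of $u$ itself and for replacing $c$ by $dn$.

Consider the tree model rooted at $u$. Given the labelled tree, the $\xi_v$ are independent and of size $O(\log n)$. Also $\mathbf E_{ff}$ is distributed as $\deg v+\mathrm{Poisson}(d(n_f-1))$, which depends on $f$ only through $n_f$.

Feature $f$ has $(n_f\pm(\mathbf F^\top\sigma)_f)/2$ holders with label $\pm1$. By the definition of $a$, for each $j$,
$$\sum_{f:\,n_f=j}a_f\,\frac{n_f\pm(\mathbf F^\top\sigma)_f}2=\pm\frac12\sum_{f:\,n_f=j}a_f^2 .$$
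Divide by the class sizes, which are $\frac n2(1+O(n^{-1/3}))$. The conditional mean of $\xi_v$ is then $\sigma_v\mu_v+O(n^{-1/4})$, where $\mu_v$ depends only on the unlabelled tree. Uniformly in $v$,
$$\mu_v=(1+o(1))\,\mu\log n,\qquad\mu=\|a\|^2/n\asymp1 .$$

Let $\vartheta=\sum_{\ell\in\mathcal I}(d\theta)^\ell$. Summing the geometric series gives $|\vartheta|\asymp|d\theta|^r$ for either sign of $\theta$. The conditional variances of the $\xi_v$ contribute $O(d^r\log^2n)=o(\vartheta^2\log^2n)$ to the second moment. Using (11), and its version with $|\theta|$ for the errors,
$$\mathbb E\,\sigma_u\hat\psi_u=(1+o(1))\,\mu\vartheta\log n,\qquad\mathbb E\,\hat\psi_u^2=(1+o(1))\frac s{s-1}(\mu\vartheta\log n)^2 .\tag{12}$$

Now set $\hat\psi_u$ to zero when $|B(u,r)|>d^r\log^2n$. By Lemma 1(a), this changes (12) negligibly, and whp it changes nothing in $G$. The variables $\sigma_u\hat\psi_u$ and $\hat\psi_u^2$ are then polylog in size. By Lemma 1(c) with one and two roots, their averages over $u\in V$ have the means in (12), and variances at most $n^{-1/4}\cdot\mathrm{polylog}$.

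Chebyshev's inequality gives both claims for $\hat\psi$. The errors $O(\log n)$ and the polylog many non-plain nodes are negligible, so both claims hold for $\psi$.

(b) Fix a feature $f$ and take its holders as the roots in Lemma 1(c). Work on the event of Lemma 1(b).

If the coupling succeeds, then $(\mathbf M^\top\sigma)_f$ is within $o(1)$ of a weighted sum of labels in the first $r$ generations of at most $\Gamma$ trees. The weights are $O(\log n)$ and depend only on the unlabelled trees. By (11), this sum has second moment $O(|d\theta|^{2r}\log^2n)$.

The coupling fails with probability $O(n^{-1/4})$, and in that case the entry is polylog. At most $\Gamma n$ features have a holder. Summing over them and applying Markov's inequality proves the claim. □
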